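\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\mR}{\mathcal R}
\newcommand{\mH}{\mathcal H}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Hom}{Hom}

\title{\textbf{Exact Asymptotic Densities of Sum-Rank-Metric Codes\\
of Every Linearity Degree over Large Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
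\maketitle

\begin{abstract}
We compute the limit, as $q\to+\infty$ with all other parameters fixed, of
the proportion of $\F_{q^\ell}$-linear codes in $\F_{q^m}^n$ of a given
dimension whose minimum sum-rank distance is at least $d$. The result holds
for every divisor $\ell$ of $m$, all block lengths and every characteristic,
and it includes the rank metric. At the threshold between density and
sparsity the limit is a product of derangement probabilities, for symmetric
groups whose degrees count Young tableaux. In particular, MRD and MSRD codes
have positive limiting density in the threshold cases for growing $q$ left
open by Gruica, Horlemann, Ravagnani and Willenborg. In sufficiently large
characteristic, we prove a law of the same form for every
translation-invariant metric whose balls are scalar-invariant algebraic sets
of bounded complexity.
\end{abstract}

\section*{Introduction}

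Whether a random code over a large field is optimal depends on the field over
which it is linear. Most $\F_{q^m}$-linear codes in $\F_{q^m}^n$ are maximum
rank distance (MRD) codes when $m$ is large~\cite{NHRR}. On the other hand,
$\F_q$-linear MRD codes are sparse as $q\to+\infty$ for almost all
parameters~\cite{GR}.

Gruica, Horlemann, Ravagnani and Willenborg~\cite{GHRW} located the transition
between these two behaviors. For $n\le m$ and growing $q$, the
$\F_{q^\ell}$-linear MRD codes of distance $d$ are dense if
$\ell>(d-1)(n-d+1)$ and sparse if $\ell<(d-1)(n-d+1)$. They found a similar
threshold for maximum sum-rank distance (MSRD) codes with blocks of equal
length. At the threshold itself their method gives only an upper bound. They
ask whether such bounds are sharp, whether the codes are in fact sparse, and
what happens for blocks of different lengths.

Some exact values are known. For $\ell=1$ and $n=d=2$, Antrobus and
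Gluesing-Luerssen~\cite{AGL} obtained the limit $\Delta(m)$, where
\[
\Delta(\mu):=\sum_{i=0}^{\mu}\frac{(-1)^i}{i!}
\]
is the probability that a random permutation of $\mu$ letters has no fixed
point. Cotardo, Ravagnani and Zullo~\cite{CRZ} counted the two-dimensional
$\F_{q^4}$-linear MRD codes in $\F_{q^4}^4$. The closest work to this one is by
Asgarli, Duan, Kaplan and Lai~\cite{ADKL}. They treat $\F_q$-linear rank-metric
codes through linear sections of determinantal varieties, which they show to be
quasireflexive in every characteristic. We claim no novelty for that case. The
use of monodromy to obtain statistics of linear sections over finite fields is
developed by Entin~\cite{Entin}.

For $\ell>1$, an $\F_{q^\ell}$-linear code is a very special $\F_q$-subspace,
so results on general linear sections do not apply to it. Moreover, a sum-rank
ball has many components, and their joint behavior has to be determined.

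\paragraph*{Our contribution.}
We solve the density problem for linear and sublinear codes in the sum-rank
metric, for growing $q$ and fixed remaining parameters. Let the blocks have
lengths $n_1,\dots,n_t$ and let $k$ be the dimension over $\F_{q^\ell}$. Call a
vector $u$ of block ranks \emph{critical} if
$\sum_i(m-u_i)(n_i-u_i)=\ell(k-1)$. Theorem~\ref{thm:main} shows that the
codewords of type $u$ in a random code, counted up to scalars, are
asymptotically distributed like the fixed points of a random permutation of
$\mu_u$ letters. Here $\mu_u$ is an explicit number of tableaux. Different
critical types are asymptotically independent. Hence the density at the
threshold is
\[
\prod_u\Delta(\mu_u)+O(q^{-1/2}),
\]
where $u$ runs over the critical types of weight less than $d$. There is no
assumption on the characteristic.

This answers the three questions above for $q\to+\infty$. Where \cite{GHRW}
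bounds the density of optimal codes by $1/(1+\nu)$, the true limit lies between
$3^{-\nu}$ and $2^{-\nu}$. So these codes are not sparse, and the bound is not
sharp for $\nu\ge2$.

In sufficiently large characteristic, a product formula of the same kind holds
for every translation-invariant metric with scalar-invariant algebraic balls of
bounded complexity (Theorem~\ref{thm:general}). In small characteristic that
statement is false, and the limit need not exist. The main work of the paper is
to show that the sum-rank metric has no such exceptions.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:general} treats
general algebraic metrics. Section~\ref{sec:sr}, which does not depend on
Section~\ref{sec:general}, treats the sum-rank metric. Section~\ref{sec:app}
specializes to MRD and MSRD codes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Codes and Their Densities}

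We fix positive integers $\ell,s,n,k$ and put $m=\ell s$, $N=ns$ and $c=N-k$,
with $c\ge1$. Implied constants depend on the fixed parameters but not on $q$.
We write $[\ell]=\{1,\dots,\ell\}$.

The space $V=\F_{q^m}^n$ has dimension $N$ over $\F_{q^\ell}$. A \emph{point}
is a one-dimensional $\F_{q^\ell}$-subspace of $V$. A \emph{random code} is a
uniformly random $k$-dimensional one. Let $D$ be a translation-invariant
distance on $V$ whose ball $\mathbf B=\{x: D(x,0)<d\}$ is stable under
multiplication by $\F_{q^\ell}$. The \emph{density} $\delta_q(\ell,k,d)$ is the
probability that a random code contains no point of $\mathbf B$, that is, has
minimum distance at least $d$.

The next lemma is the first and second moment estimate behind
\cite[Section~2]{GHRW}.

\begin{lemma}\label{lem:moments}
Given a set of $M$ points, a random code contains on average
$\lambda=\Theta(Mq^{-\ell c})$ of them. The probability that it contains none
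is between $1-\lambda$ and $1/(1+\lambda)$.
\end{lemma}
\begin{proof}
A point lies in the code with probability $p=(q^{\ell k}-1)/(q^{\ell N}-1)$,
and two distinct points do so with probability at most $p^2$. So the second
moment of the count is at most $\lambda+\lambda^2$. Apply the inequalities of
Markov and Cauchy--Schwarz.
\end{proof}

Let $\K=\overline{\F}_q$. The $\ell$ embeddings of $\F_{q^\ell}$ into $\K$ over
$\F_q$ give an eigenspace decomposition
\[
V\otimes_{\F_q}\K=V_1\oplus\dots\oplus V_\ell,\qquad \dim V_j=N,
\]
and Frobenius permutes the summands cyclically. This defines $\F_q$-structures
on
\[
P=\prod_j\PP(V_j),\qquad \prod_j\Gr(k,V_j),\qquad \mR=\prod_j\Hom(\K^k,V_j).
\]
Their rational points are, respectively, the points of $V$, the codes of
dimension $k$, and the $\F_{q^\ell}$-linear maps $\F_{q^\ell}^k\to V$.

\subsection{Tools from Algebraic Geometry}

A property holds at a \emph{general} point of an irreducible variety if it
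holds on a dense open subset. We use the following form of Rado's theorem.

\begin{lemma}[see \cite{Rado}]\label{lem:rado}
Let $T\subseteq T_1\oplus\dots\oplus T_h$ be a subspace of dimension $ah$.
Suppose that its projection to $\bigoplus_{j\in J}T_j$ has dimension at least
$a|J|$ for every $J\subseteq[h]$. Then one can choose $a$ linear forms on each
$T_j$ whose restrictions to $T$ together form a basis of $T^*$.
\end{lemma}

A variety has \emph{bounded complexity} if it is a difference of two closed
subsets of a projective space of bounded dimension, both defined by equations
of bounded degree. This property passes to images, components, fiber products
and \'etale loci. By Lang and Weil~\cite{LW}, a geometrically irreducible
$\F_q$-variety of bounded complexity and dimension $h$ has
$q^h(1+O(q^{-1/2}))$ rational points.

Monodromy groups are always geometric. We say that several finite \'etale
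covers of the same variety have \emph{full monodromy} if their joint monodromy
group is the direct product of the symmetric groups of their fibers. The next
lemma is a form of Chebotarev's theorem; compare~\cite{Entin}.

\begin{lemma}\label{lem:cheb}
Let $\Omega$ be a smooth geometrically irreducible $\F_q$-variety. For each $a$
in a finite set, let $I_a\to\Omega$ be a cover over $\F_q$ which, over $\K$, is
the fiber product of $e_a\ge1$ finite \'etale covers of degree $\mu_a$,
permuted cyclically by Frobenius. Suppose that all these data have bounded
complexity, and that the $\sum_ae_a$ factors have full monodromy. Let $X_a$ be
the number of rational points of $I_a$ over a uniformly random point of
$\Omega(\F_q)$. Then the law of $(X_a)_a$ is within $O(q^{-1/2})$, in total
variation, of the law of the numbers of fixed points of independent uniformly
random permutations of $\mu_a$ letters.
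\end{lemma}
\begin{proof}
Two distinct rational points in a fiber of $I_a$ differ in each of the $e_a$
factors. In particular $X_a\le\mu_a$. Fix integers $0\le h_a\le\mu_a$. Consider
the variety of points of $\Omega$ together with, for each $a$, an ordered
$h_a$-tuple of points in the fiber of $I_a$ that are distinct in every factor.
It is finite \'etale over $\Omega$, and geometrically irreducible by full
monodromy. The Lang--Weil estimate gives
\[
\mathbb E\prod_aX_a(X_a-1)\cdots(X_a-h_a+1)=1+O(q^{-1/2}).
\]
For independent random permutations these moments equal $1$. They determine the
law through a fixed invertible triangular system.
\end{proof}

The following criterion is standard; see \cite{Harris} for the complex case.

\begin{lemma}\label{lem:transp}
Let $I\to R$ be a proper morphism of smooth $\K$-varieties, with $R$
irreducible, which is generically \'etale on every component of $I$. Suppose
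that some fiber is finite and is reduced except for one point of length $2$.
Then the monodromy group contains a transposition of two sheets of the
component through that point.
\end{lemma}
\begin{proof}
Near the given point of $R$ the morphism is finite, and hence flat. Over the
strict henselization it splits into one piece for each point of the fiber. The
reduced points give pieces of degree $1$. The remaining piece is the spectrum
of a regular local ring, so it is integral. It has degree $2$ and is
generically separable. The local Galois group exchanges its two sheets and
fixes the others.
\end{proof}

\section{Asymptotic Results for Algebraic Metrics}\label{sec:general}

\begin{definition}
The ball $\mathbf B$ is \emph{algebraic of complexity at most $b$} if its set
of points is $Y_1(\F_q)\cup\dots\cup Y_h(\F_q)$, where $h\le b$ and the $Y_a$
are distinct geometrically irreducible closed $\F_q$-subvarieties of $P$ of
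degree at most $b$ in the Segre embedding.
\end{definition}

The rational points of any closed $\F_q$-subvariety of $P$ of bounded
complexity have this form with $b$ bounded. Indeed, one may repeatedly replace
a component that is not defined over $\F_q$ by the intersection of its
conjugates.

Let $\pi_J$ be the projection to the factors indexed by $J$. For an irreducible
closed subvariety $Z\subseteq\prod_{j\in J_Z}\PP(V_j)$ and $J\subseteq J_Z$,
put $g_Z(J)=\dim\pi_JZ-c|J|$. We call $Z$ \emph{primitive} if $g_Z(J_Z)=0$ and
$g_Z(J)>0$ for all $\emptyset\ne J\subsetneq J_Z$.

\begin{lemma}\label{lem:product}
A geometrically irreducible closed $\F_q$-subvariety $Y\subseteq P$ of
dimension $\ell c$ is, over $\K$, a product of primitive varieties that are
permuted cyclically by Frobenius.
\end{lemma}
\begin{proof}
The function $g_Y$ is submodular, because transcendence degree is. It is
invariant under cyclic shifts, and it vanishes on $\emptyset$ and $[\ell]$. Its
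minimizers are therefore closed under unions, intersections and shifts. The
shifts of a nonempty set cover $[\ell]$, so the minimum is $0$. The minimal
nonempty minimizers thus form a partition $J_1,\dots,J_e$ of $[\ell]$ whose
parts are permuted cyclically. Each $\pi_{J_a}Y$ is primitive. The inclusion
$Y\subseteq\prod_a\pi_{J_a}Y$ is an equality, since both sides are irreducible
of dimension $\ell c$.
\end{proof}

For a tuple $L=(L_j)$ of subspaces $L_j\subseteq V_j$, write $Z\cap L$ for
$Z\cap\prod_{j\in J_Z}\PP(L_j)$. For $Y$ as in the lemma, let $\mu(Y)$ be the
cardinality of $Z\cap L$, where $Z$ is a primitive factor of $Y$ and the $L_j$
are general of dimension $k$.

\begin{theorem}\label{thm:general}
For all $N,\ell,b$ there is $p_0$ with the following property. Suppose that
$\F_q$ has characteristic greater than $p_0$, and that $\mathbf B$ is algebraic
of complexity at most $b$. If $\dim Y_a>\ell c$ for some $a$, then
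$\delta_q(\ell,k,d)=O(q^{-1})$. Otherwise
\[
\delta_q(\ell,k,d)=\prod_{a:\ \dim Y_a=\ell c}\Delta(\mu(Y_a))+O(q^{-1/2}).
\]
The implied constants depend only on $N,\ell,b$.
\end{theorem}

The proof rests on a uniform position principle for products of projective
spaces.

\begin{proposition}\label{prop:up}
Over an algebraically closed field of characteristic $0$, consider finitely
many distinct primitive varieties $Z$. For general
$L\in\prod_j\Gr(k,V_j)$, the intersections $Z\cap L$ are finite, reduced and
nonempty. As $L$ varies, they have full monodromy.
\end{proposition}
\begin{proof}
The variety of pairs $(z,L)$ with $z\in Z\cap L$ is irreducible, and has the
same dimension as the space of all $L$. At a general $z$ the differential of
$\pi_J$ has rank $\dim\pi_JZ\ge c|J|$. By Lemma~\ref{lem:rado}, some $L$ meets
$Z$ transversally at $z$. This proves the first claim. If $k=1$, each
intersection is a single point, so assume $k\ge2$.

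Fix $j_0$. Let $L^+$ be a general tuple with $\dim L^+_{j_0}=k+1$ and all other
dimensions equal to $k$. If $j_0\in J_Z$, then $\Gamma_Z=Z\cap L^+$ is nonempty
of pure dimension $1$. Let $Z^\circ$ be a dense open set of points $z$ for
which every fiber $Z\cap\pi_J^{-1}(\pi_Jz)$ has dimension
$\dim Z-\dim\pi_JZ$. Only finitely many points of $\Gamma_Z$ lie outside
$Z^\circ$.

Take $Z,Z'$, possibly equal, with $j_0\in J_Z\cap J_{Z'}$. The pairs
$(z,z')\in Z^\circ\times Z'^\circ$ whose coordinates agree exactly on a set $J$
form a family of dimension at most $\dim Z+\dim Z'-\dim\pi_JZ$. Containing such
a pair imposes $\dim Z+\dim Z'-2-c|J|+\iota$ conditions on $L^+$, where
$\iota=1$ if $j_0\in J$ and $\iota=0$ otherwise. So the pairs of this kind in
$\Gamma_Z\times\Gamma_{Z'}$ form a set of dimension at most
\begin{equation}\label{eq:pairs}
2-g_Z(J)-\iota .
\end{equation}

Take $Z=Z'$. By \eqref{eq:pairs}, the pairs with $J=\emptyset$ are dense in
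$\Gamma_Z\times\Gamma_Z$. As $L^+$ varies they form an irreducible family, so
monodromy permutes the components of $\Gamma_Z\times\Gamma_Z$ transitively. It
also preserves the set of components of the form $\Gamma\times\Gamma$. Hence
$\Gamma_Z$ is irreducible. Moreover, \eqref{eq:pairs} shows that $\pi_{j_0}$ is
injective on $\Gamma_Z$ outside a finite set.

Take $Z\ne Z'$. Then only finitely many pairs have $j_0\in J$. This follows
from \eqref{eq:pairs}, applied to $Z$ or to $Z'$, unless $J=J_Z=J_{Z'}$. In that
case it follows from $\dim(Z\cap Z')<\dim Z$.

Thus the $\Gamma_Z$ map birationally onto distinct irreducible curves in
$\PP(L^+_{j_0})$. Now let $L_{j_0}$ range over the hyperplanes of $L^+_{j_0}$.
The monodromy on the hyperplane section of each curve is the symmetric group
\cite[Chapter~III, \S1]{ACGH}. By biduality, the curves other than lines have
distinct dual hypersurfaces. A general tangent hyperplane to one of them
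therefore gives a transposition that acts trivially on the other curves. So we
obtain the product of the symmetric groups for the $Z$ with $j_0\in J_Z$,
acting trivially for the remaining $Z$. Varying $j_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:moments} and the Lang--Weil estimate give the first statement.
They also show that the $Y_a$ of dimension less than $\ell c$ affect the
density by $O(q^{-1})$. Decompose the remaining $Y_a$ by
Lemma~\ref{lem:product}. Each $Y_a$ is the product of the conjugates of any one
of its factors, so all the factors obtained are distinct. Their number and
degrees are bounded.

Tuples of subvarieties of bounded number and degree occur in finitely many
families of finite type over $\mathbb Z$. The hypotheses and conclusions of
Proposition~\ref{prop:up} are constructible conditions in such
families~\cite[\S9]{EGA}. Here full monodromy is the geometric irreducibility
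of the cover that orders all the fibers. A constructible set with no point of
characteristic $0$ lies over finitely many primes. So the proposition holds for
our factors in characteristic greater than some $p_0$. Apply
Lemma~\ref{lem:cheb} to the open set of $L$ over which all the incidence
varieties are \'etale.
\end{proof}

\begin{remark}\label{rem:char}
The assumption on the characteristic is needed, because of curves of the kind
studied by Rathmann~\cite{Rathmann}. On $\F_q^3$, give weight $1$ to the
nonzero vectors with $x^4=yz^3$, and weight $2$ to the other nonzero vectors.
Up to $O(q^{-1})$, the density $\delta_q(1,2,2)$ is the probability that a
random polynomial $X^4+aX+b$ has no root. In large characteristic this tends to
$\Delta(4)=3/8$. For even $q$ the map $X\mapsto X^4+aX$ is additive. The limit
is then $1/4$ along $q=4^h$ and $1/2$ along $q=2\cdot4^h$.
\end{remark}

\section{The Sum-Rank Metric in Every Characteristic}\label{sec:sr}

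Fix a partition of the coordinates into \emph{blocks} of lengths
$n_1,\dots,n_t$. The \emph{type} of a vector in $V$ is $u=(u_1,\dots,u_t)$,
where $u_i\le\min\{m,n_i\}$ is the dimension of the $\F_q$-span of the entries
in block $i$. Its sum-rank weight is $|u|=\sum_iu_i$. The rank metric is the
case $t=1$, and the Hamming metric is the case $t=n$.

There are $(1+O(q^{-1}))q^{mn-\gamma(u)}$ vectors of type $u$, where
\[
\gamma(u)=\sum_{i=1}^t(m-u_i)(n_i-u_i).
\]
The function $\gamma$ is strictly decreasing in each $u_i$. A random code
contains on average $\Theta(q^{\ell(k-1)-\gamma(u)})$ points of type $u\neq0$.

\begin{definition}\label{def:crit}
A type $u$ is \emph{critical} if $\gamma(u)=\ell(k-1)$. In this case let
$\mu_u$ be the number of $t$-tuples of semistandard Young tableaux with entries
in $[m]$ such that:
\begin{itemize}
\item[(i)] the $i$-th tableau is a rectangle with $m-u_i$ rows and $n_i-u_i$
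columns;
\item[(ii)] for each $j\in[\ell]$, exactly $k-1$ entries in total lie in
$\{(j-1)s+1,\dots,js\}$.
\end{itemize}
Block $i$ is \emph{active} if $0<u_i<\min\{m,n_i\}$. A critical type is
\emph{degenerate} if it has no active block, or if $s=1$ and it has exactly one
active block $i$, with $u_i\in\{1,m-1\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\ell,s,n_1,\dots,n_t$ and $1\le k<ns$, and let $q$ be any prime power.
\begin{itemize}
\item[(i)] For a critical type $u$ we have $\mu_u=1$ if $u$ is degenerate, and
$\mu_u\ge2$ otherwise.
\item[(ii)] Let $X_u$ be the number of points of type $u$ in a random code. As
$u$ ranges over the critical types, the joint law of the $X_u$ is within
$O(q^{-1/2})$, in total variation, of that of the numbers of fixed points of
independent uniformly random permutations of $\mu_u$ letters.
\item[(iii)] Let $d\ge2$ and $\gamma_d=\min\{\gamma(u):|u|<d\}$. In the
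sum-rank metric,
\[
\delta_q(\ell,k,d)=
\begin{cases}
1-O(q^{-1}) & \text{if }\gamma_d>\ell(k-1),\\[2pt]
\displaystyle\prod_{u\text{ critical},\ |u|<d}\Delta(\mu_u)+O(q^{-1/2})
 & \text{if }\gamma_d=\ell(k-1),\\[2pt]
O(q^{-1}) & \text{if }\gamma_d<\ell(k-1).
\end{cases}
\]
\end{itemize}
\end{theorem}

We follow the strategy of Harris~\cite{Harris}: a doubly transitive group that
contains a transposition is the symmetric group. The difficulty is to find a
code at which two solutions merge while all the others stay apart. In
characteristic $0$ this comes from biduality. We replace biduality by a
comparison of the Jacobian determinants at two solutions.

\subsection{The Incidence Variety}

Identify $V\otimes\K$ with the $m\times n$ matrices over $\K$, so that $V_j$ is
the $j$-th \emph{band} of $s$ rows. The type of a vector is then the tuple of
ranks of its column blocks. For a matrix $x$ we write $x_i$ for block $i$,
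$x^{[j]}$ for band $j$, and $x^{[J]}$ for the union of the bands indexed by $J$.
We write $\col(x)$ for the column space and $\langle\,,\rangle$ for the
entrywise bilinear form. Put $W_i=\K^{n_i}$ and $W=\bigoplus_iW_i$, so that
$V_j=W^s$.

Let $u$ be critical. If $u_i=m<n_i$, then the condition $\rk x_i\le u_i$ is
void, and in the constructions below we replace $u_i$ by $n_i$. This does not
change $\gamma(u)$. Put $r_i=n_i-u_i$ and $r=\sum_ir_i$. For every $i$ we now
have $r_i=0$ or $u_i<m$. Let
\[
F_u=(\PP^{k-1})^\ell\times\prod_i\Gr(u_i,W_i).
\]
Write its elements as $S=(a_1,\dots,a_\ell;U)$, with $U=\bigoplus_iU_i$, and
choose a representing vector for each $a_j$. We call $S$ a \emph{solution of
type $u$} for $G=(G_j)\in\mR$ if $G_ja_j\in U^s$ for all $j$. The pairs $(S,G)$
with this property form a vector bundle $I_u$ over $F_u$. Criticality means
that $\dim F_u=mr$, so $\dim I_u=\dim\mR$. The projection $I_u\to\mR$ is proper.
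This is an instance of the incidence variety of subrepresentations of a quiver
representation; see~\cite{CB}.

Fix $S$, bases of the $U_i$, and complements of $a_j$ in $\K^k$ and of $U_i$ in
$W_i$. Then $G$ is described by three independent sets of variables:
\begin{itemize}
\item the $m\times u_i$ matrices $x_i$, which are the blocks of $(G_ja_j)_j$ in
the bases of the $U_i$;
\item the induced maps $\bar G_j:\K^k/a_j\to(W/U)^s=\K^{s\times r}$;
\item the $U^s$-components $H_j$ of the $G_j$ on the complements of the $a_j$.
\end{itemize}
Local coordinates on $F_u$ are $\tau_j\in\K^k/a_j$ and
$\phi_i\in\K^{u_i\times r_i}$. Let $\phi$ be the block diagonal matrix formed
by the $\phi_i$. Near $S$, the solutions for $G$ are defined by
\begin{equation}\label{eq:local}
\Lambda(\tau,\phi)^{[j]}=(H_j\tau_j)\phi\quad(j\in[\ell]),
\qquad\text{where}\quad
\Lambda(\tau,\phi)^{[j]}:=\bar G_j\tau_j-x^{[j]}\phi .
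\end{equation}
The linear map $\Lambda$ has source and target of dimension $mr$. Put
$\Theta(x,\bar G)=\det\Lambda$. The solution $S$ is \emph{ramified} if
$\Theta=0$, and otherwise $I_u\to\mR$ is \'etale at $(S,G)$. A matrix
$\xi\in\K^{m\times r}$ annihilates the image of $\Lambda$ if and only if
\begin{equation}\label{eq:coker}
x_i^{\top}\xi_i=0\ \text{ for all }i,\qquad
\xi^{[j]}\perp\operatorname{im}\bar G_j\ \text{ for all }j.
\end{equation}

For $J\subseteq[\ell]$ define
\[
g_x(J)=|J|(k-1)-\sum_ir_i\bigl(s|J|-\rk x_i^{[J]}\bigr).
\]
The matrices $\xi$ supported on the bands in $J$ with $x_i^\top\xi_i=0$ for all
$i$ form a space of dimension $|J|(k-1)-g_x(J)$. Call $x$ \emph{regular} if all
$x_i^{[J]}$ have maximal rank. In that case $g_x(J)$ equals
\[
g(J):=\sum_ir_i\Bigl(\tfrac{|J|}{\ell}(m-u_i)-\max\{0,s|J|-u_i\}\Bigr).
\]
Each summand is nonnegative. If there is an active block, then
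\begin{equation}\label{eq:gpos}
g(J)\ge1\quad\text{for }\emptyset\ne J\ne[\ell].
\end{equation}

\begin{lemma}\label{lem:degree}
If $g_x(J)\ge0$ for all $J$, then $\Theta(x,\cdot)$ is not the zero polynomial.
The map $I_u\to\mR$ is generically \'etale of degree $\mu_u\ge1$. If $u$ is
degenerate, then $\mu_u=1$.
\end{lemma}
\begin{proof}
By assumption, the space of all $\xi$ with $x_i^\top\xi_i=0$ has dimension
$\ell(k-1)$. Its projection to the bands in $J$ has dimension
$|J|(k-1)+g_x([\ell]\setminus J)$. Take the linear forms given by
Lemma~\ref{lem:rado} as the $k-1$ columns of each $\bar G_j$. Then
\eqref{eq:coker} forces $\xi=0$. This proves the first claim and generic
\'etaleness.

The degree is the top Chern number of $\Hom(\mathcal E,W/U)$ on $F_u$, where
$\mathcal E=\bigoplus_j\mathcal O_j(-1)^s$. Let $z_j$ be the hyperplane class of
the $j$-th factor $\PP^{k-1}$. By the Giambelli--Thom--Porteous formula
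\cite[\S14.4]{Fulton}, integration over $\Gr(u_i,W_i)$ gives the Schur
polynomial of the rectangle with $m-u_i$ rows and $r_i$ columns, evaluated at
$z_1,\dots,z_\ell$, each repeated $s$ times. For $r_i=0$ this factor is $1$. The
degree is the coefficient of $(z_1\cdots z_\ell)^{k-1}$ in the product of these
polynomials, which is $\mu_u$.

A block that is not active admits exactly one tableau. A rectangular tableau
with $1$ or $m-1$ rows and entries in $[m]$ is determined by its content. So
$\mu_u\le1$ for degenerate $u$.
\end{proof}

\subsection{The Ramification Divisor}

\begin{lemma}\label{lem:ram}
Let $u$ be critical and nondegenerate. The hypersurface $\Theta=0$ has exactly
one irreducible component containing points with regular $x$. Let
$Z_u\subseteq I_u$ be the irreducible divisor that it defines.
\begin{itemize}
\item[(i)] Every other component of the ramification divisor of $I_u$ has an
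image of codimension at least $2$ in $\mR$.
\item[(ii)] At a general point of $Z_u$, the kernel of $\Lambda$ is spanned by
one vector $(\tau,\phi)$, and the solutions of \eqref{eq:coker} by one matrix
$\xi$. All $\tau_j$ are nonzero. There is an active block $i_0$ such that all
bands of $\xi_{i_0}\phi_{i_0}^\top$ are nonzero and
\begin{equation}\label{eq:offdiag}
\xi_{i_0}^{[j]}\bigl(x_{i_0}^{[j']}\phi_{i_0}\bigr)^{\top}\ne0
\quad\text{for all }j\ne j'.
\end{equation}
\item[(iii)] At a general $(S,G)\in Z_u$, the solution $S$ is an isolated point
of length $2$ of its fiber. In particular $\mu_u\ge2$, and the image $\mH_u$ of
$Z_u$ in $\mR$ is a hypersurface.
\end{itemize}
\end{lemma}
\begin{proof}
There is an active block, so $k\ge2$. Fix a regular $x$. Consider the pairs
$([\xi],\bar G)$ satisfying \eqref{eq:coker}, with $\xi$ nonzero exactly on the
bands in a set $J\ne\emptyset$. Each such $\xi$ imposes $|J|(k-1)$ linear
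conditions on $\bar G$. So these pairs cover a set of codimension at least
$1+g(J)$ in the space of all $\bar G$. By \eqref{eq:gpos}, only $J=[\ell]$ can
give a hypersurface. For this $J$, the triples $(x,[\xi],\bar G)$ form an
irreducible family. Since $\Theta$ is homogeneous of degree $1$ in each column
of $\bar G$, it has an irreducible factor $\Theta_0$ involving $\bar G$, and any
such factor is simple. Hence $\Theta_0=0$ is the required component.

(i) Any other component is a hypersurface on which some $x_i^{[J]}$ drops rank.
So it is defined by $\det x_i^{[J]}=0$, with $s|J|=u_i$. At its general point
this matrix has corank $1$, and the other matrices $x_h^{[J']}$ have maximal
rank. Lemma~\ref{lem:degree} then forces $g_x(J)=g(J)-r_i<0$.

If $G$ is in the image of this component, then for some $(a_j)_{j\in J}$ the
matrix $(G_ja_j)_{j\in J}$ has rank at most $u_h$ in each block $h$, and rank
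less than $u_i$ in block $i$. Such $G$ form a set of codimension at least
\[
\sum_hr_h\max\{0,s|J|-u_h\}+(r_i+1)-|J|(k-1)=r_i+1-g(J)\ge2 .
\]

(ii) Since $\Theta_0$ is a simple factor, $d\Theta\ne0$ at a general point of
$\Theta_0=0$. So $\Lambda$ has corank $1$ there. The component is unique, and
is therefore invariant under all permutations of the bands. Thus either all
$\tau_j$ are nonzero at a general point, or all are zero. In the second case
$x\phi=0$. This gives $\phi=0$, because $x_i$ has independent columns whenever
$r_i>0$. So all $\tau_j$ are nonzero.

We claim that
\begin{equation}\label{eq:rank}
\sum_{i\text{ active}}u_i\min\{m-u_i,r_i\}\ge\ell .
\end{equation}
If each minimum is $r_i$, the sum is $\sum_iu_ir_i=\ell(sr-k+1)$, which is a
positive multiple of $\ell$. Otherwise some term equals $u_i(m-u_i)\ge m-1$. Then
\eqref{eq:rank} can fail only if $\ell=m$, this is the only term, and
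$u_i\in\{1,m-1\}$. That would make $u$ degenerate.

Fix a general pair $(x,\xi)$ with $x_i^\top\xi_i=0$ for all $i$. Let $\Phi$ be
the space of $\phi$ with $\langle\xi^{[j]},x^{[j]}\phi\rangle=0$ for all $j$.
These $\ell$ linear forms sum to zero, so $\Phi$ has codimension at most
$\ell-1$. Consider the triples $(\tau,\phi,\bar G)$ satisfying
\eqref{eq:coker} and $\Lambda(\tau,\phi)=0$, with all $\tau_j\ne0$. They form an
affine bundle over $\{\tau\}\times\Phi$, and so an irreducible family. By the
first paragraph of the proof of (ii), this family dominates the space of
$\bar G$ satisfying \eqref{eq:coker}. Hence, at a general point of
$\Theta_0=0$, the matrix $\phi$ is general in $\Phi$.

The condition $\xi\phi^\top=0$ on $\phi$ has codimension equal to the left side
of \eqref{eq:rank}, so it does not hold on all of $\Phi$. Thus
$\xi_{i_0}\phi_{i_0}^\top\ne0$ for some active block $i_0$. By symmetry, all
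bands of this matrix are nonzero.

The $m\times m$ matrix $\Xi=\xi_{i_0}\phi_{i_0}^\top x_{i_0}^\top$ is nonzero.
Its rows lie in $\col(x_{i_0})$ and its columns in $\col(x_{i_0})^\perp$. If
\eqref{eq:offdiag} fails, then $\ell\ge2$, and by symmetry $\Xi$ is block
diagonal with $s\times s$ blocks. Both $\col(x_{i_0})$ and
$\col(x_{i_0})^\perp$ then contain nonzero vectors supported on one band. For
general $x$ this requires $u_{i_0}>m-s$ and $u_{i_0}<s$, which contradicts
$m\ge2s$.

(iii) By \eqref{eq:local}, a solution at which $\Lambda$ has corank $1$ is
isolated of length $2$ exactly when
$\sum_j\langle\xi^{[j]},(H_j\tau_j)\phi\rangle\ne0$. By (ii), this is a nonzero
linear form in the variables $H_j$, which are unconstrained on $Z_u$.
\end{proof}

At a point as in (ii), the adjugate of $\Lambda$ has rank $1$. So Jacobi's
formula gives, up to a nonzero scalar,
\begin{equation}\label{eq:dtheta}
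d\Theta=\sum_j\bigl\langle\xi^{[j]},d\bar G_j\,\tau_j\bigr\rangle
-\sum_i\bigl\langle\xi_i\phi_i^\top,dx_i\bigr\rangle .
\end{equation}

\subsection{Pairs of Solutions}

Let $u,u'$ be nondegenerate critical types, possibly equal. As in~\cite{SW}, we
classify pairs of solutions by their relative position. For $S\in F_u$ and
$S'\in F_{u'}$ with $S\ne S'$, put
\[
J=\{j:a_j=a'_j\text{ in }\PP^{k-1}\},\qquad v_i=\dim(U_i\cap U_i'),\qquad
e_i=n_i-\dim(U_i+U_i').
\]
The pairs with given $(J,v)$ form an orbit of the connected group
$\mathbf G=\GL_k^\ell\times\prod_i\GL(W_i)$. Let $\mR_{S,S'}$ be the linear
space of those $G$ for which both $S$ and $S'$ are solutions. The triples
$(S,S',G)$ over one orbit form a vector bundle, which we call a \emph{stratum}.
The \emph{open stratum} is the one over the dense orbit.

\begin{lemma}\label{lem:pairs}
Suppose that a stratum has dimension $\dim\mR-\varepsilon$ and contains a
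triple for which the matrix $x$ of $S$ is regular. Then $J\ne[\ell]$ and
$\varepsilon\ge0$, and $\varepsilon=0$ only for the open stratum. Consequently,
the open stratum is the unique one that dominates $\mR$, and the monodromy of
$I_u\to\mR$ is doubly transitive.
\end{lemma}
\begin{proof}
The orbit has codimension $|J|(k-1)+\sum_iv_ie_i$ in $F_u\times F_{u'}$. The
space $\mR_{S,S'}$ has codimension $\dim F_u+\dim F_{u'}-s|J|\sum_ie_i$ in
$\mR$. Hence
\[
\varepsilon=|J|(k-1)+\sum_i(v_i-s|J|)e_i .
\]
The rows of $x_i^{[J]}$ lie in $U_i\cap U'_i$, so $v_i\ge\min\{s|J|,u_i\}$.
Since $e_i\le r_i$, we get $\varepsilon\ge g(J)\ge0$.

Suppose that $J=[\ell]$. Then $u'_i\ge\min\{m,u_i\}$ for all $i$, which by our
convention means $u'_i\ge u_i$. Both types are critical and $\gamma$ is
strictly decreasing, so $u=u'$. The bound on $v_i$ then gives $S=S'$, which is
excluded. Thus $J\ne[\ell]$. If $\varepsilon=0$, then $J=\emptyset$ by
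\eqref{eq:gpos}. So $\sum_iv_ie_i=0$, and the orbit is dense.

A general $G$ has pairs of distinct solutions by Lemma~\ref{lem:ram}(iii), and
all its solutions have regular $x$. So all these pairs lie in the open stratum,
which is irreducible. For $u=u'$ this is double transitivity.
\end{proof}

The next proposition is the central step.

\begin{proposition}\label{prop:simple}
Let $u$ be a nondegenerate critical type and let $(S,G)\in Z_u$ be general. Then
$G$ has finitely many solutions of critical type, and $S$ is its only ramified
solution of nondegenerate critical type.
\end{proposition}
\begin{proof}
Each $I_{u'}$ is irreducible and generically finite over $\mR$. So its infinite
fibers lie over a set of codimension at least $2$. Since $\mH_u$ is a
hypersurface, the first claim follows.

Suppose that the second claim fails. Then some stratum contains an irreducible
$\mathbf G$-invariant family of triples $(S,S',G)$ which dominates $Z_u$ and in
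which $S'$ is ramified, of nondegenerate critical type $u'$. This family has
dimension $\dim\mR-1$. Its image in $I_{u'}$ is dense in a component of the
ramification divisor that maps onto $\mH_u$. By Lemma~\ref{lem:ram}(i), this
component is $Z_{u'}$. So the roles of $S$ and $S'$ are symmetric.

Fix $(S,S')$ and let $Y\subseteq\mR_{S,S'}$ be an irreducible component of the
fiber of the family. It has codimension $1-\varepsilon$. By
$\mathbf G$-invariance, a general $G\in Y$ has finitely many solutions of type
$u$, and Lemma~\ref{lem:ram}(ii) holds at both $S$ and $S'$. We use its
notation for $S$, and write $\Theta_S,\Theta_{S'}$ for the two determinants,
viewed as polynomials on $\mR_{S,S'}$.

If $\varepsilon=1$, then $\Theta_S$ vanishes on all of $\mR_{S,S'}$. Choose
$j\notin J$. Within $\mR_{S,S'}$ we can vary $x^{[j]}$ freely while fixing
$\bar G$ and the other bands of $x$. By \eqref{eq:dtheta}, band $j$ of
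$\xi\phi^\top$ is zero. This contradicts Lemma~\ref{lem:ram}(ii).

So $\varepsilon=0$. By Lemma~\ref{lem:pairs}, we have $J=\emptyset$ and the
stratum dominates $\mR$. Hence $\Theta_S$ and $\Theta_{S'}$ are nonzero
polynomials, and $Y$ is defined by a common irreducible factor $f$.

\emph{Step 1: the variables of $f$.} Write
$\K^k=\langle a_j\rangle\oplus\langle a'_j\rangle\oplus C_j$. Block by block,
write $W=A\oplus B\oplus B'\oplus E$ with $U=A\oplus B$ and $U'=A\oplus B'$.
Coordinates on $\mR_{S,S'}$ are given by
\[
G_ja_j=(\alpha^{[j]},\beta^{[j]},0,0),\qquad
G_ja'_j=(\alpha'^{[j]},0,\beta'^{[j]},0),\qquad
G_j|_{C_j}=(\omega_j,\eta_j,\eta'_j,\zeta_j).
\]
The polynomial $\Theta_S$ involves only $x=(\alpha,\beta)$ and
$\bar G=(\beta',\eta',\zeta)$. Likewise $\Theta_{S'}$ involves only
$\alpha',\beta',\beta,\eta,\zeta$. So $f$ involves only $\beta,\beta',\zeta$.

By \eqref{eq:dtheta}, $Y$ is not invariant under translations of $x_{i_0}$, so
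$f$ involves $x_{i_0}$. The substitution $x_{i_0}\mapsto x_{i_0}h$, with
$h\in\GL_{u_{i_0}}$, multiplies $\Theta_S$ by a constant. As this group is
connected, it also multiplies $f$ by a constant. Therefore $f$ involves every
column of $x_{i_0}$. We conclude that $A_{i_0}=0$ and that $f$ involves $\beta$.
By symmetry, $f$ involves $\beta'$.

\emph{Step 2: every $\tau_j$ is a multiple of $a'_j$.} Let $K$ be the set of
$j$ for which this holds in $\K^k/a_j$ at a general point of $Y$. The
hypersurface $Y$ is invariant under translations of $\eta'_j$. So
\eqref{eq:dtheta} shows that $\xi^{[j]}$ vanishes on the columns of $B'$ for all
$j\notin K$.

If $K=\emptyset$, then \eqref{eq:coker} continues to hold when $\beta'$ is
changed arbitrarily. A general point of $Y$ lies on no other component of
$\Theta_S=0$. So $Y$ is invariant under translations of $\beta'$, contrary to
Step~1. Hence there is some $j'\in K$. The matrix
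$x^{[j']}\phi=\bar G_{j'}\tau_{j'}$ is supported on the columns of $B'$. Any
$j\notin K$ would now contradict \eqref{eq:offdiag}. Thus $K=[\ell]$.

\emph{Step 3: a curve of solutions.} Write $\tau_j=\lambda_ja'_j$, with
$\lambda_j\ne0$. Let $T$ be the $m\times m$ diagonal matrix equal to $\lambda_j$
on band $j$. The equation $\Lambda(\tau,\phi)=0$ gives
\begin{equation}\label{eq:col}
T\col(\beta'_i)\subseteq\col(\alpha_i\mid\beta_i)\quad\text{for all }i.
\end{equation}
By symmetry, $T'\col(\beta_i)\subseteq\col(\alpha'_i\mid\beta'_i)$ for an
invertible diagonal matrix $T'$. Since $A_{i_0}=0$, these two inclusions give
$T\col(\beta'_{i_0})=\col(\beta_{i_0})$.

The right side is $\col(x_{i_0})$. It is a proper nonzero subspace of $\K^m$,
and at a general point all its Pl\"ucker coordinates are nonzero. Among
invertible diagonal matrices, only the scalars preserve such a subspace. So
$\beta$ and $\beta'$ determine $T$ up to a scalar.

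Since $f$ does not involve $\alpha$, the inclusion \eqref{eq:col} holds with the
same $T$ for general $\alpha$. Let $r_i>0$. Then
$\rk(\alpha_i\mid\beta_i\mid T\beta'_i)\le u_i<m$ for general $\alpha_i$, and
therefore
\[
\rk(\beta_i\mid T\beta'_i)\le u_i-\dim A_i .
\]
For $z\in\K$, block $i$ of the matrix
$\bigl(G_j(a_j+z\lambda_ja'_j)\bigr)_j$ is
$(\alpha_i+zT\alpha'_i\mid\beta_i\mid zT\beta'_i\mid0)$. It has rank at most
$u_i$; for $r_i=0$ this is automatic. Every $z$ thus gives a different solution
of type $u$. This contradicts finiteness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is contained in Lemmas~\ref{lem:degree} and~\ref{lem:ram}(iii).

Apply Lemma~\ref{lem:transp} to the disjoint union of the $I_u$ over the
nondegenerate critical types. By Lemma~\ref{lem:ram}(iii) and
Proposition~\ref{prop:simple}, for each such $u$ the joint monodromy group
contains an element that exchanges two solutions of type $u$ and fixes all
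other solutions. By Lemma~\ref{lem:pairs}, its conjugates give all
transpositions of solutions of type $u$. The covers of degenerate type have
degree $1$. So the covers $I_u\to\mR$, for $u$ critical, have full monodromy.

Let $\Omega\subseteq\mR$ be the dense open set where all $G_j$ are injective and
all these covers are \'etale. Everything is defined over $\F_q$. Over $\K$ it is
given by equations that do not depend on $q$, so it has bounded complexity. In
particular, $\Omega$ contains all but a fraction $O(q^{-1})$ of $\mR(\F_q)$. The
image of a uniformly random injective map $\F_{q^\ell}^k\to V$ is a random code.

A point of type $u$ in the code gives exactly one rational solution of type $u$.
Conversely, a rational solution gives a point whose type is at most $u$ in each
coordinate. By Lemma~\ref{lem:moments}, a strictly smaller type occurs with
probability $O(q^{-1})$. So Lemma~\ref{lem:cheb}, with all $e_a=1$, proves (ii).

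Finally, Lemma~\ref{lem:moments} gives the first and last cases of (iii). In the
middle case it shows that a noncritical type $u\ne0$ with $|u|<d$ occurs with
probability $O(q^{-1})$, and (ii) gives the formula.
\end{proof}

\begin{remark}
Let $s=t=1$ and $0<u<\min\{m,n\}$. The solutions are then the $u$-dimensional
subspaces of $\K^n$ that meet $m$ general $k$-dimensional subspaces. This is a
special Schubert problem. Sottile and White~\cite{SW} proved that such problems
have doubly transitive Galois groups. For the problems with equal conditions
considered here, the proof above gives the full symmetric group in every
characteristic.
\end{remark}

\section{Application: MRD and MSRD Codes}\label{sec:app}

Suppose that all $n_i\le m$. An $\F_{q^\ell}$-linear code of distance $d$ is
MSRD when $k=s(n-d+1)$. For $t=1$ these are the MRD codes. In this situation
$\mu_u$ has a closed form.

\begin{corollary}\label{cor:msrd}
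Let $n_i\le m$ for all $i$, let $2\le d\le n$ and $k=s(n-d+1)$. Let $\theta$ be
the maximum of $\sum_iu_i(n_i-u_i)$ over the types with $|u|=d-1$, and let
$\mathcal U$ be the set of types attaining it. As $q\to+\infty$, the density of
$\F_{q^\ell}$-linear MSRD codes tends to $1$ if $\ell>\theta$ and to $0$ if
$\ell<\theta$. If $\ell=\theta$, it tends to
\[
\prod_{u\in\mathcal U}\Delta(\mu_u),\qquad\text{where}\quad
\mu_u=s^{\ell}\,\ell!\,\prod_{i=1}^t\prod_{h=0}^{u_i-1}\frac{h!}{(n_i-u_i+h)!}.
\]
This limit lies between $3^{-|\mathcal U|}$ and $2^{-|\mathcal U|}$.
\end{corollary}
\begin{proof}
The minimum $\gamma_d$ is attained only at types with $|u|=d-1$. For these,
$\gamma(u)-\ell(k-1)=\ell-\sum_iu_i(n_i-u_i)$. So the three cases are those of
Theorem~\ref{thm:main}(iii).

To compute $\mu_u$, integrate over $(\PP^{k-1})^\ell$ first. Here $k=sr$, so
$G_j$ induces a map $\K^k\to(W/U)^s$ between bundles of equal rank. Its
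determinant has class $s\,c_1(W/U)$. Thus $\mu_u$ is $s^\ell$ times the degree
of the $\ell$-dimensional variety $\prod_i\Gr(u_i,n_i)$ in its Segre--Pl\"ucker
embedding. The formula for the degree of a Grassmannian \cite[\S14.7]{Fulton}
gives the stated value.

Since all $n_i\le m$, a degenerate type has $\sum_iu_i(n_i-u_i)<\ell$. So
$\mu_u\ge2$ for $u\in\mathcal U$. Finally, $1/3\le\Delta(\mu)\le1/2$ for
$\mu\ge2$.
\end{proof}

The remaining threshold cases of~\cite{GHRW} for growing $q$ concern blocks
longer than $m$. They include quasi-MRD and quasi-MSRD codes.

\begin{corollary}\label{cor:long}
Let all blocks have length $\eta>m$, let $2\le d\le mt$, and let
$k=\lfloor\eta(mt-d+1)/\ell\rfloor$. Suppose that $\gamma_d=\ell(k-1)$. Let
$\nu$ be the number of critical types of weight $d-1$. Then the limit in
Theorem~\ref{thm:main}(iii) lies between $3^{-\nu}$ and $2^{-\nu}$. In
particular, $\F_{q^\ell}$-linear codes with these parameters exist for all
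sufficiently large $q$.
\end{corollary}
\begin{proof}
Again $\gamma_d$ is attained only at weight $d-1$. A critical type of this
weight satisfies
\[
\sum_iu_i(m-u_i)=\eta(mt-d+1)-\ell(k-1)\ge\ell,
\]
so it is nondegenerate.
\end{proof}

For blocks of equal length, the minimizers of $\gamma$ are the types whose
entries differ by at most $1$. Their number is $\nu=\binom tz$, where $z$ is the
remainder of $d-1$ modulo $t$. The upper bound in
\cite[Sections~5 and~6]{GHRW} is $1/(1+\nu)$. By the two corollaries, it equals
the limit exactly when $\nu=1$ and $\mu_u=2$. Table~\ref{tab} gives examples.
Its first row is the case counted in~\cite{CRZ}, and its fifth row with $t=1$
is the result of~\cite{AGL}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
Block lengths & $m$ & $\ell$ & $k$ & $d$ & $\mu_u$ & Limit & Bound in \cite{GHRW}\\
\midrule
$4$ & $4$ & $4$ & $2$ & $3$ & $2$ & $1/2$ & $1/2$\\
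$3$ & $4$ & $2$ & $4$ & $2$ & $4$ & $3/8$ & $1/2$\\
$5$ & $6$ & $6$ & $2$ & $4$ & $5$ & $11/30$ & $1/2$\\
$7$ & $5$ & $5$ & $4$ & $3$ & $6$ & $53/144$ & $1/2$\\
$2,\dots,2$ & $\ge2$ & $1$ & $m(2t-1)$ & $2$ & $m$ & $\Delta(m)^t$ & $1/(1+t)$\\
$2,\dots,2$ \ ($t\ge2$) & $2$ & $2$ & $2t-2$ & $3$ & $2$ & $2^{-\binom t2}$
 & $1/(1+\binom t2)$\\
\bottomrule
\end{tabular}
\caption{Densities of optimal codes at the threshold, as $q\to+\infty$.}
\label{tab}
\end{table}

\subsection*{Conclusion and Outlook}

For linear and sublinear codes in the sum-rank metric with fixed parameters, the
density converges as $q\to+\infty$, and its limit is an explicit rational
number. At the threshold, the linearity degree enters through a multidegree of a
product of determinantal varieties, and the critical rank types behave
independently.

Two restrictions remain. Our error terms are not uniform in the parameters, so
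they say nothing when the number of blocks grows with $q$. Also, for other
algebraic metrics we need large characteristic. Remark~\ref{rem:char} shows that
some hypothesis is necessary there, and it would be useful to find a condition
on the ball that replaces it.

\end{document}
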